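\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{How far agents can stray on the way to consensus\\ with undirected communication graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-agent systems that switch between steepest descent dynamics for sums of pairwise couplings are studied. The couplings are powers of arbitrary norms. It is shown that $k$ agents that start in the unit ball remain in the ball of radius $k^{\sin^2(\alpha/2)}$, where $\alpha$ is the largest angle between a relative position and the force it generates. The bound is attained, up to a constant factor, whenever different links may use different orthonormal frames. For matrix-weighted linear protocols, it is attained without switching. Extensions characterize the families of couplings that admit a bound independent of $k$, and identify the growth exponent of every irreducible family through a converse Lyapunov theorem.
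\end{abstract}

\section{Introduction}

This technical note determines how far one agent in an undirected network can move away from the initial positions of the group before consensus is reached. The setting is that of Goebel and Sanfelice \cite{GS}, who treat consensus protocols as switching between steepest descents for convex functions. Their approach admits interactions derived from non-Euclidean norms, such as the coordinate-wise sign protocol and the $\infty$-norm protocol \cite[Examples 2.5, 2.6]{GS}, in which an agent is not pulled straight toward its neighbor. The quadratic Lyapunov function of \cite{GS} shows only that $k$ agents starting in the unit ball stay in the ball of radius $\sqrt{k}$. Can a large network really concentrate its initial disagreement on one agent? It can. If links may evaluate their couplings in different orthonormal frames, the exact order of the worst excursion is $k^{\sin^2(\alpha/2)}$, where $\alpha$ is the largest deviation of a force from the line of sight. Two frames, misaligned by an arbitrarily small angle, can already cause polynomial growth. So can a single norm on $\reals^3$.

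When agents move toward their neighbors, the convex hull of their positions shrinks; see \cite{Moreau}, \cite{LFM}. This argument applies neither to the protocols above nor to matrix-weighted consensus \cite{Trinh}. Bounds on individual agents that are uniform in the size of the network are the subject of string stability and its generalizations \cite{SH}, \cite{BK}. For the couplings considered here, the growth of such bounds with $k$ seems not to have been determined, even for linear time-invariant dynamics.

The closest earlier results concern partial differential equations. The condition $|1-2/r|\leq\cos\alpha$, on which the upper bound rests, is known there as a criterion for contractivity in $L^r$; see \cite{LP}, \cite{CM}, \cite{CD}. The upper bound is an adaptation of that idea. Failure of contractivity does not say how large an excursion $k$ agents can produce, and the main contribution of this note is in the matching lower bounds. The network behind the first of them is in the spirit of the unbounded solution to an elliptic system in \cite{DeGiorgi}. The condition for a bound independent of $k$ resembles the one for invariant regions of diffusion systems in \cite{CCS}.

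\section{Main result}

Consider $k$ agents with states $x_i\in\reals^m$, where $m\geq2$, and let $x=(x_1,\dots,x_k)$ evolve according to the switching system
\begin{equation}
\label{ss}
\dot x\in-\partial f_q(x).
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm and $\ball$ is its closed unit ball in $\reals^m$. A {\em coupling} is a function $h(z)=|z|^d$, where $|\cdot|$ is any norm on $\reals^m$ and $d\geq1$. A nonempty family $\HH$ of couplings is fixed.

\begin{assumption}
\label{data}
The set $Q$ of modes is finite and, for every $q\in Q$,
$$
f_q(x)=\sum_{i<j}a_{ij}(q)\,h^q_{ij}(x_i-x_j),\qquad a_{ij}(q)\geq0,\quad h^q_{ij}\in\HH.
$$
\end{assumption}

A pair $i,j$ with $a_{ij}(q)>0$ is a {\em link} of mode $q$. A {\em switching signal} $\sigma:[0,\infty)\to Q$ is piecewise constant, with finitely many switches on bounded intervals. A {\em solution} is a locally absolutely continuous $\phi$ with $\dot\phi(t)\in-\partial f_{\sigma(t)}(\phi(t))$ for almost all $t\geq0$. By \cite[Theorem 2.4]{GS}, if every mode is active for an infinite total time, then every solution converges to a common minimizer of the functions $f_q$. If the union of the graphs is connected, this means consensus.

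The {\em overshoot} of $\HH$ is
$$
\Omega(k):=\sup\ \max_i\|\phi_i(t)\|,
$$
where the supremum is over all data with $k$ agents satisfying Assumption \ref{data}, all switching signals, all solutions with $\phi(0)\in\ball^k$, and all $t\geq0$. It is nondecreasing in $k$, since isolated agents can be added. It does not change if the agents are required to reach consensus, since modes can be added and the signal altered after time $t$.

If $h$ is a coupling, $z\neq0$, and $v\in\partial h(z)$, then $v\cdot z\geq h(z)>0$, so the angle $\angle(z,v)$ is acute. Let
$$
\alpha:=\sup\{\angle(z,v)\,|\,h\in\HH,\ z\neq0,\ v\in\partial h(z)\},
\qquad
\gamma:=\sin^2\frac{\alpha}{2}=\frac{1-\cos\alpha}{2}.
$$
The next assumption says that each link may use its own frame.

\begin{assumption}
\label{rotation}
If $h\in\HH$ and $R$ is an orthogonal matrix, then $h\circ R\in\HH$.
\end{assumption}

The main result is that the angle alone then decides the order of the overshoot.

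\begin{theorem}
\label{main}
For every family $\HH$ and every $k$,
$$\Omega(k)\leq k^\gamma.$$
Under Assumption \ref{rotation}, there exists $c>0$, depending only on $\alpha$, such that for every $k$,
$$\Omega(k)\geq c\,k^\gamma.$$
The lower bound holds even if each mode is required to have a single link, with weight $1$.
\end{theorem}

The proof shows that $\sum_i\|\phi_i(t)\|^r$ is nonincreasing if $r\geq2$ and $r\gamma\leq1$. Under Assumption \ref{rotation}, the lower bound implies that for $r\gamma>1$ this sum cannot even be bounded by a multiple of its initial value, uniformly in $k$.

\begin{example}
If $\HH$ consists of powers of the Euclidean norm, then $\alpha=0$ and $\Omega(k)=1$, in agreement with the convex hull argument.
\end{example}

\begin{example}
\label{sign example}
Let $\HH$ consist of the functions $\|Rz\|_1$ with orthogonal $R$. This is the sign protocol, in which the two ends of each link measure their relative position in a frame attached to that link. If $z\neq0$ and $v$ is a subgradient of $\|\cdot\|_1$ at $z$, then
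$$
z\cdot v=\|z\|_1\|v\|_\infty\geq\|z\|\|v\|/\sqrt m,
$$
with equality for $z=(1,0,\dots,0)$ and $v=(1,\dots,1)$. Hence $\cos\alpha=1/\sqrt m$, and $\Omega(k)$ is of the exact order
$$k^{(1-1/\sqrt m)/2}.$$
Exchanging the roles of $z$ and $v$ gives the same order for the couplings $\|Rz\|_\infty$ and $\|Rz\|_\infty^2$.
\end{example}

\begin{example}
\label{matrix example}
Let $\WW_\kappa$ be the set of symmetric positive definite $m\times m$ matrices with condition number at most $\kappa$, and let $\HH$ consist of the functions $\frac12z\cdot Wz$ with $W\in\WW_\kappa$. Each mode has the form $\dot x=-Lx$, where
\begin{equation}
\label{laplacian}
(Lx)_i=\sum_{j\neq i}W_{ij}(x_i-x_j),\qquad W_{ij}=W_{ji}\in\WW_\kappa\cup\{0\}.
\end{equation}
By \eqref{angle} below, $\cos\alpha=2\sqrt\kappa/(1+\kappa)$, and so
$$
\gamma=\frac{(\sqrt\kappa-1)^2}{2(\kappa+1)}.
$$
Theorem \ref{auxiliary} shows that here the order $k^\gamma$ is reached with one mode. Thus arbitrary switching increases the worst-case overshoot by at most a constant factor.
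\end{example}

\section{Proof of the main result}

\subsection{Auxiliary result for linear dynamics}

Let $\beta\in[0,\pi/4)$ and $\kappa\geq1$ be related by $\sin2\beta=(\kappa-1)/(\kappa+1)$. Then, for nonzero $z,v\in\reals^m$,
\begin{equation}
\label{angle}
v=Wz\ \mbox{ for some }W\in\WW_\kappa
\quad\Longleftrightarrow\quad
\angle(z,v)\leq2\beta.
\end{equation}
This is a form of the Kantorovich inequality. Indeed, scale $W$ to have eigenvalues in $[1,\kappa]$. Then $(W-I)(\kappa I-W)$ is positive semidefinite, so
$$(1+\kappa)\,z\cdot Wz\geq\|Wz\|^2+\kappa\|z\|^2\geq2\sqrt\kappa\,\|z\|\|Wz\|,$$
while $2\sqrt\kappa/(1+\kappa)=\cos2\beta$. Conversely, if $\angle(z,v)=2\theta\leq2\beta$, then in suitable orthonormal coordinates of a plane, $z$ and $v$ have directions $(\sin\theta,\cos\theta)$ and $(-\sin\theta,\cos\theta)$. The matrix
$\left(\begin{smallmatrix}1&-\sin2\theta\\-\sin2\theta&1\end{smallmatrix}\right)$,
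extended by the identity, is in $\WW_\kappa$ and maps the first direction to the second.

\begin{theorem}
\label{auxiliary}
For every $\beta_0\in(0,\pi/4)$ there exists $c>0$ with the following property. For every $\beta\in[\beta_0,\pi/4)$, with the corresponding $\kappa$, and every $k$, there exist $L$ as in \eqref{laplacian}, $b\in\ball^k$, and $t\geq0$ such that
$$
\max_i\|(e^{-tL}b)_i\|\geq c\,k^{\sin^2\beta}.
$$
\end{theorem}

The network is made of concentric regular polygons, each of which pushes the next larger one outward. Polygons with a fixed number of vertices would give a slightly smaller exponent. Doubling that number at regular intervals makes the losses summable.

\begin{proof}
The plan is to construct $L$ and a state $y$ such that all components of
$$b:=y+Ly$$
are small, while some component of $y$ has norm $1$. This suffices. Since $L$ is symmetric and positive semidefinite, $y=\int_0^\infty e^{-t}e^{-tL}b\,dt$, and so for every $i$ there exists $t$ with
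\begin{equation}
\label{resolvent}
\|(e^{-tL}b)_i\|\geq\|y_i\|.
\end{equation}
All $y_i$ lie in a fixed plane through $0$. By \eqref{angle}, it is enough to specify for each link the {\em force} $W_{ij}(y_i-y_j)$, at an angle of at most $2\beta$ from $y_i-y_j$.

A {\em ring} of size $M$, radius $u$, and load $D$ is a group of $M$ agents whose positions $y_i$ form a regular polygon inscribed in the circle of radius $u$ about $0$ and for which, with the links placed so far, $b_i=\frac{D}{Mu}y_i$. Suppose such a ring is given, with $M\geq\pi/\beta_0$. Let $\eta=\pi/(2M)\leq\beta_0/2$ and
$$
\rho_M=\frac{\cos(\beta+\eta)}{\cos(\beta-\eta)}<1,\qquad
\mu_M=\frac{\sin(\beta+\eta)}{\sin(\beta-\eta)}>1.
$$
Add $M$ new agents, forming the same polygon rotated by $2\eta$ and rescaled to radius $u'\in\{\rho_Mu,u\}$. Link each old agent to the two nearest new ones. For each such link, use the orthonormal coordinates in which the old agent is at $u(\cos\eta,\sin\eta)$ and the new one is at $u'(\cos\eta,-\sin\eta)$. The difference of these positions is a positive multiple of $(\sin\beta,\cos\beta)$ if $u'=\rho_Mu$, and of $(0,1)$ if $u'=u$. In both cases, the force $\tau(-\sin\beta,\cos\beta)$ is admissible for any $\tau\geq0$. Use the same $\tau$ on all these links.

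Each link adds $-\tau\sin(\beta-\eta)$ to the radial component of $b_i$ at its old end, and $\tau\sin(\beta+\eta)$ at its new end. The two added links at any agent are mirror images in its radial line, so the tangential components cancel. Thus, for any $T\geq0$, one can pick $\tau$ so that the old and the new rings have loads
$$
D-T\qquad\mbox{and}\qquad Mu'+\mu_MT.
$$
Two choices are used.
\begin{itemize}
\item {\em Contraction:} $u'=\rho_Mu$ and $T=D$. Then $b_i=0$ on the old ring, and the construction continues from the new ring.
\item {\em Doubling,} possible if $D\geq Mu$: $u'=u$ and $T=(D-Mu)/(1+\mu_M)$. The two loads are then equal, so the two rings form one ring of size $2M$, from which the construction continues.
\end{itemize}
In both cases, the load of the resulting ring is at most $\mu_MD+Mu$, and at least the product of its size and radius.

Start with no links and a ring of size $M_0=\lceil\pi/\beta_0\rceil$, radius $u_0=1$, and load $D_0=M_0$. For $j=1,\dots,J$, stage $j$ consists of one doubling followed by $M_j=2^jM_0$ contractions. Let $u_j$ and $D_j$ be the radius and load after stage $j$. All constants below depend only on $\beta_0$. Taylor expansion gives
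$$
\log\rho_M=-\frac{\pi}{M}\tan\beta+O(M^{-3}),\qquad
\log\mu_M=\frac{\pi}{M}\cot\beta+O(M^{-3}).
$$
Since all radii are at most $1$,
$$
u_j=e^{-\pi\tan\beta+O(4^{-j})}u_{j-1},\qquad
D_j\leq e^{\pi\cot\beta+O(2^{-j})}\left(D_{j-1}+2M_j^2\right).
$$
The errors in the exponents are summable and $e^{\pi\cot\beta}\geq e^\pi>4$. Consequently,
$$
u_J=e^{-\pi J\tan\beta+O(1)},\qquad D_J=O(e^{\pi J\cot\beta}).
$$
So far there are $O(4^J)$ agents, and $b_i=0$ except on the last ring.

There are no links within the last ring. Replace each of its agents by $l=\lceil D_J/(M_Ju_J)\rceil$ agents with the same position, the same neighbors, and the weights divided by $l$. This leaves $b_i=0$ for the other agents, and gives $\|b_i\|\leq u_J+D_J/(lM_J)\leq2u_J$ for the copies. The total number of agents is now at most
$$
O(4^J)+D_J/u_J\leq Ce^{\pi J(\tan\beta+\cot\beta)}.
$$
By \eqref{resolvent}, the solution from $b/(2u_J)$ has, at some time, a component of norm at least $1/(2u_J)=e^{\pi J\tan\beta+O(1)}$.

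Given $k$, take the largest $J\geq1$ for which the bound on the number of agents is at most $k$, and add isolated agents at $0$. The claim follows from $\tan\beta=(\tan\beta+\cot\beta)\sin^2\beta$. If there is no such $J$, then $k$ is bounded by a constant and $t=0$ will do.
\end{proof}

\subsection{Convex analysis background}

The following facts about a convex function $g$, finite on a Euclidean space, can be found in \cite{Brezis} and \cite[Sections 23--25]{Rockafellar}.
\begin{itemize}
\item[(a)] From each initial point, $\dot x\in-\partial g(x)$ has a unique solution on $[0,\infty)$. The distance between two solutions is nonincreasing.
\item[(b)] If $g$ is differentiable at $z$, then all subgradients at $z'$ tend to $\nabla g(z)$ as $z'\to z$. Hence the solution from $z$ has right derivative $-\nabla g(z)$ at $t=0$.
\item[(c)] The set $\partial g(z)$ is the closed convex hull of the limits of $\nabla g(z')$ along sequences of differentiability points $z'\to z$.
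\end{itemize}
The vectors within an angle $\theta\leq\pi/2$ of a given vector form, together with $0$, a closed convex cone. So, by (c), the supremum defining $\alpha$ can be restricted to points of differentiability.

By the sum and chain rules, a solution to \eqref{ss} satisfies, for almost all $t$,
$\dot\phi_i=-\sum_{j\neq i}v_{ij}$, where $v_{ji}=-v_{ij}$ and $v_{ij}\in a_{ij}(q)\,\partial h^q_{ij}(\phi_i-\phi_j)$ for $i<j$ and $q=\sigma(t)$. Thus $\sum_i\phi_i$ is constant and, for any continuously differentiable $\Psi:\reals^m\to\reals$,
\begin{equation}
\label{derivative}
\frac{d}{dt}\sum_i\Psi(\phi_i)=-\sum_{i<j}\left(\nabla\Psi(\phi_i)-\nabla\Psi(\phi_j)\right)\cdot v_{ij}.
\end{equation}

\subsection{Proof of Theorem \ref{main}}

For the upper bound, take $r\geq2$ with $r\gamma\leq1$ and let $\Psi(w)=\|w\|^r/r$. The eigenvalues of $\nabla^2\Psi(w)$ are $\|w\|^{r-2}$ and $(r-1)\|w\|^{r-2}$. Integrating along a segment shows that, if $\phi_i\neq\phi_j$, then $\nabla\Psi(\phi_i)-\nabla\Psi(\phi_j)=W(\phi_i-\phi_j)$ for some $W\in\WW_{r-1}$. By \eqref{angle}, the angle between this vector and $\phi_i-\phi_j$ is at most
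$$\arcsin(1-2/r)\leq\arcsin(1-2\gamma)=\pi/2-\alpha.$$
Its angle with a nonzero $v_{ij}$ is then at most $\pi/2$, and so \eqref{derivative} is nonpositive. Hence $\|\phi_i(t)\|^r\leq\sum_j\|\phi_j(0)\|^r\leq k$. Take $r=1/\gamma$, or let $r\to\infty$ if $\gamma=0$.

The lower bound is trivial if $\alpha=0$. Otherwise, let $\beta_0=\alpha/4$, fix $\beta\in[\beta_0,\alpha/2)$, and take $L$ and $b$ from Theorem \ref{auxiliary}. Let $X$ be the closure of the set of states that can be reached from $b$ using modes with a single link of weight $1$. By (a), a solution for such a mode that starts in $X$ remains in $X$. It will be shown, by the nearest point argument of \cite{Bony}, that $\psi(t):=e^{-tL}b$ remains in $X$.

Pick $h\in\HH$ and a differentiability point $z_0\neq0$ with $\theta:=\angle(z_0,\nabla h(z_0))\geq2\beta$. Fix $t$, let $y$ be a point of $X$ nearest to $\psi(t)$, and let $w=\psi(t)-y$. Consider a pair $i<j$ with $z:=y_i-y_j\neq0$, and any $v\neq0$ with $\angle(z,v)=\theta$. Some orthogonal $R$ maps the directions of $z$ and $v$ to those of $z_0$ and $\nabla h(z_0)$. By homogeneity, $h\circ R\in\HH$ is differentiable at $z$, and its gradient there is a positive multiple of $v$. The solution from $y$ with this coupling on the single link $i,j$ stays in $X$, so it cannot get closer to $\psi(t)$. By (b),
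$$(w_i-w_j)\cdot v\geq0.$$
Since $\theta<\pi/2$, every vector at an angle of at most $\theta$ from $z$ is a nonnegative combination of such vectors $v$. By \eqref{angle}, this includes $W_{ij}z$. Therefore
$$
w\cdot Ly=\sum_{i<j}(w_i-w_j)\cdot W_{ij}(y_i-y_j)\geq0.
$$
The locally Lipschitz function $\delta(t')=\dist(\psi(t'),X)^2$ is bounded above by $\|\psi(t')-y\|^2$, with equality at $t'=t$. So, if it is differentiable at $t$,
$$
\dot\delta(t)=-2w\cdot L\psi(t)=-2w\cdot Ly-2w\cdot Lw\leq0.
$$
As $\delta(0)=0$, it follows that $\psi(t)\in X$ for all $t$, and hence $\Omega(k)\geq ck^{\sin^2\beta}$. The constant $c$ does not depend on $\beta$, and letting $\beta\to\alpha/2$ finishes the proof. \qed

\section{Extensions}

The upper bound is not affected by the local objectives and local constraints of \cite[Examples 2.8, 2.9]{GS}.

\begin{corollary}
Suppose that, in mode $q$, the term $-\partial g_i^q(x_i)-N_{C_i^q}(x_i)$ is added to the dynamics of agent $i$, where $g_i^q:\reals^m\to\reals$ is convex and $N_{C_i^q}$ is the normal cone to a closed convex set $C_i^q$. If $a\in\reals^m$ minimizes $g_i^q$ over $C_i^q$ for all $i$ and $q$, then every solution satisfies, on its domain,
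$$\max_i\|\phi_i(t)-a\|\leq k^\gamma\max_i\|\phi_i(0)-a\|.$$
\end{corollary}

Indeed, the added velocity has a nonpositive inner product with $\phi_i-a$, so its contribution to the derivative of $\sum_i\|\phi_i-a\|^r$ is nonpositive.

The two remaining results dispense with Assumption \ref{rotation}. In particular, they apply to finite families of couplings.

\subsection{Couplings that cannot be rotated}

Call a unit vector $\xi\in\reals^m$ {\em protected} if
$$
(\xi\cdot z)(\xi\cdot v)\geq0\qquad\mbox{for all }h\in\HH,\ z\in\reals^m,\ v\in\partial h(z).
$$
Equivalently, $h(z)\leq h(z+t\xi)$ for all $h\in\HH$, $z\perp\xi$, and $t\in\reals$.

\begin{theorem}
\label{protected}
The overshoot $\Omega(k)$ is bounded if and only if the protected vectors span $\reals^m$. If there are no protected vectors, then $\Omega(k)\geq ck^{\gamma'}$ for some $c,\gamma'>0$ and all $k$.
\end{theorem}

Write $x\reach y$ if $y$ is a limit of states reached from $x$ by solutions to \eqref{ss}, with arbitrary signals and data satisfying Assumption \ref{data}. This relation is unaffected by relabeling the agents, and it can be applied to one group of agents while the others rest. It also has the following properties.
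\begin{itemize}
\item[(R1)] It is transitive. If $x\reach y$, then for every $x'$ there is $y'$ with $x'\reach y'$ and $\|y'-y\|\leq\|x'-x\|$.
\item[(R2)] If $x\reach y$, then $\lambda x\reach\lambda y$ for every $\lambda\in\reals$.
\item[(R3)] $x\reach(\bar x,\dots,\bar x)$, where $\bar x$ is the average of $x_1,\dots,x_k$.
\end{itemize}
Property (R1) follows from (a). Property (R2) holds because couplings are even and homogeneous and the weights can be adjusted. Property (R3) follows from convergence to consensus on the complete graph.

For a nonempty set $S=-S\subset\reals^m$, let
$$
K_k(S):=\{y_1\,|\,x\in S^k,\ x\reach y\},\qquad K(S):=\overline{\textstyle\bigcup_kK_k(S)}.
$$
The sets $K_k(S)$ increase with $k$. By (R1), a two-agent solution that starts in $K(S)^2$ stays there. By (R2) and (R3), $K(S)$ is symmetric and convex.

\begin{proof}[Proof of Theorem \ref{protected}]
The first claim follows from the formula
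\begin{equation}
\label{hull}
K(\ball)=\{w\,|\,\xi\cdot w\leq1\mbox{ for every protected }\xi\},
\end{equation}
since the set of protected vectors is symmetric. If $\xi$ is protected, then \eqref{derivative} is nonpositive for $\Psi(w)=\max\{\xi\cdot w-1,0\}^2$. This gives the inclusion $\subset$.

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the unit outer normal is unique \cite[Theorem 18.8]{Rockafellar}. For $K(\ball)$ these half-spaces contain $\ball$, so it remains to show that such a normal $\xi$, at a point $w$, is protected. Let $\xi\cdot z>0$ and let $h\in\HH$ be differentiable at $z$. As the normal is unique, $w-\varepsilon z\in K(\ball)$ for small $\varepsilon>0$. The two-agent solution from $(w,w-\varepsilon z)$ with coupling $h$ keeps the first agent in $K(\ball)$, so $\xi\cdot\nabla h(z)\geq0$ by (b) and homogeneity. By (c), the same holds for all subgradients at all $z$ with $\xi\cdot z>0$. Since $h$ is even, $\xi$ is protected.

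For the second claim, note that
\begin{equation}
\label{iteration}
2\rho\ball\subset K_k(\ball)+\ball
\quad\Longrightarrow\quad
\Omega\left((k+1)^j\right)\geq\rho^j\ \mbox{ for all }j\geq1.
\end{equation}
Indeed, averaging with one more agent gives $\rho\ball\subset K_{k+1}(\ball)$. If $(k+1)^j$ agents can deliver one agent to any point of $\rho^j\ball$, then $k+1$ such groups can, by (R2), deliver one to any point of $\rho^{j+1}\ball$. If no vector is protected, then $K(\ball)=\reals^m$ by \eqref{hull}. By compactness, \eqref{iteration} then applies with $\rho=2$ and some $k$.
\end{proof}

\begin{example}
If all links use $\|\cdot\|_1$ or $\|\cdot\|_\infty$, or their powers, in a common frame, then the coordinate vectors are protected and $\Omega(k)\leq\sqrt m$. This is fragile. For $m=2$, the vectors protected for $\|\cdot\|_1$ lie only on the axes and the diagonals. If $\HH$ consists of $\|z\|_1$ and $\|Rz\|_1$, where $R$ is a rotation by any angle that is not a multiple of $\pi/4$, then the overshoot grows polynomially.
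\end{example}

\begin{example}
For a family of couplings $\frac12z\cdot Wz$, the protected vectors are the common unit eigenvectors of the matrices $W$. They span $\reals^m$ exactly when the matrices commute. Otherwise, the orthogonal complement of their span is a nonzero invariant subspace with no common eigenvector, to which Theorem \ref{protected} applies. Thus commuting weights give a bounded overshoot, and noncommuting weights always give polynomial growth.
\end{example}

\begin{example}
Let $\HH=\{h\}$. If $m=2$, the overshoot is bounded. Indeed, let $z,\xi$ be orthonormal. If $z$ minimizes $h$ on the unit circle, then $h(z+t\xi)\geq h(z)$. If $z$ maximizes it, then $h(z+t\xi)\leq h(z)+O(t^2)$, and convexity again gives $h(z+t\xi)\geq h(z)$. So there are two independent protected vectors.

If $m=3$, there may be none. Let $W=\mathrm{diag}(1,2,3)$, $\mathbf 1=(1,1,1)$, and
$$h(z)=\sqrt{z\cdot Wz}+\tfrac14|\mathbf 1\cdot z|.$$
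The direction of $\mathbf 1$ is not protected, as the derivative of $h$ at $(-1,0,1)$ in the direction $-\mathbf 1$ is $-1/4$. For any other protected $\xi$, one has $\xi\cdot\nabla h=0$ on a dense subset of the plane $\xi^\perp$. Hence $|W\xi\cdot z|=\frac14|\mathbf 1\cdot\xi|\sqrt{z\cdot Wz}$ on that plane. The left side vanishes at some $z\neq0$, so $\mathbf 1\cdot\xi=0$, and then $\xi$ is an eigenvector of $W$. No such $\xi$ exists. Thus one norm, used on all links in a common frame, can cause polynomial growth.
\end{example}

Under Assumption \ref{rotation}, $K_k(\ball)$ contains the open ball of radius $\Omega(k)$. Approximating a finite $\frac12$-net of that ball requires finitely many couplings, and for these \eqref{iteration} applies with $\rho=\Omega(k)/2$. Taking $k$ large shows that finite subfamilies of $\HH$ have growth exponents arbitrarily close to $\gamma$.

\subsection{Irreducible families and a converse Lyapunov theorem}

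Call $\HH$ {\em irreducible} if no subspace of $\reals^m$, other than $\{0\}$ and $\reals^m$, is invariant under $\dot z\in-\partial h(z)$ for all $h\in\HH$. The planar sign protocol with two misaligned frames and any two noncommuting $2\times2$ weights are examples. If $\xi$ is protected then $\xi^\perp$ is invariant, so irreducible families have polynomially growing overshoot.

Let $r^*$ be the supremum of those $r\geq2$ for which there is a norm $|\cdot|$ on $\reals^m$ such that $\sum_i|\phi_i(t)|^r$ is nonincreasing along all solutions, for all $k$ and all data. When $\Psi=|\cdot|^r$ is twice continuously differentiable, this requirement amounts to the linear inequalities $z\cdot\nabla^2\Psi(w)v\geq0$ for $w,z\in\reals^m$, $h\in\HH$, $v\in\partial h(z)$, which do not involve $k$. Such Lyapunov functions always capture the true exponent, much as extremal norms do for irreducible linear inclusions \cite{Barabanov}.

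\begin{theorem}
\label{converse}
If $\HH$ is irreducible, then $\displaystyle\lim_{k\to\infty}\frac{\log\Omega(k)}{\log k}=\frac1{r^*}$.
\end{theorem}

The third step of the proof is Marcinkiewicz interpolation, with nonexpansiveness in place of linearity as in \cite{Tartar}. The fourth uses ideas from the construction of entropy in \cite{FL}, \cite{LY}.

\begin{proof}
Any $r$ admissible in the definition of $r^*$ gives $\Omega(k)=O(k^{1/r})$. It remains to show that if $2<r<s$ and
\begin{equation}
\label{slow}
\liminf_{k\to\infty}\frac{\log\Omega(k)}{\log k}<\frac1s,
\end{equation}
then $r$ is admissible.

{\em Step 1.} Let $E=\{e\in\reals^m\,|\,1\leq\|e\|\leq2\}$ and $e\in E$. With a suitable weight, the two-agent solution from $(z,-z)$ is $(\zeta,-\zeta)$, where $\dot\zeta\in-\partial h(\zeta)$. So $K(\{\pm e\})$ and, by homogeneity, its span are invariant under these flows. By irreducibility, $K(\{\pm e\})$ is a neighborhood of $0$, and so is the convex hull of $K_k(\{\pm e\})$ for some $k$. By (R1), $K_k(\{\pm e\})$ is continuous in $e$ in the Hausdorff distance. Compactness of $E$ then gives $\varepsilon>0$ with $4\varepsilon\ball\subset K(\{\pm e\})$ for all $e\in E$.

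The continuous functions $(e,w)\mapsto\dist(w,K_k(\{\pm e\}))$ decrease to $0$ on $E\times4\varepsilon\ball$. By Dini's theorem, there is $k_0$ with $4\varepsilon\ball\subset K_{k_0}(\{\pm e\})+\varepsilon\ball$ for all $e\in E$. By (R3), a group of $k_0$ agents at $e$, $k_0$ agents at $-e$, and one auxiliary agent suitably placed in $\varepsilon\ball$ can deliver an agent to any prescribed point of $2\varepsilon\ball$.

{\em Step 2.} Suppose that $x\reach y$ and $\|x_i\|\leq\varepsilon$ for all $i$. It will be shown that
\begin{equation}
\label{weak}
\ell:=\#\{i\,|\,\|y_i\|\geq1\}\leq4k_0\varepsilon^{-s}\sum_i\|x_i\|^s.
\end{equation}
Assume $\ell\geq1$. Move $k_0$ copies of $x$ and $k_0$ copies of $-x$ to copies of $y$ and $-y$. Bring each agent at $\pm y_i$ with $\|y_i\|\geq1$ into $E$, by averaging it with $\lfloor\|y_i\|\rfloor-1$ additional agents placed at $0$. Step 1, with $\ell$ auxiliary agents, then delivers $\ell$ agents to arbitrarily prescribed points of $2\varepsilon\ball$.

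Number the agents used in this procedure by $\nu=1,\dots,N$. Choose integers $j_\nu\geq1$, independent of the prescribed points, so that agent $\nu$ starts in $2^{1-j_\nu}\varepsilon\ball$. For the auxiliary agents take $j_\nu=1$. For an agent at $\pm x_i\neq0$ take the largest possible $j_\nu$, so that $2^{-j_\nu}\leq\|x_i\|/\varepsilon$. For the remaining agents, which start at $0$, take $j_\nu$ so large that their terms $2^{-sj_\nu}$ sum to at most $\ell/4$. Then
$$
\lambda:=\frac1\ell\sum_\nu2^{-sj_\nu}\leq\frac12+\frac{2k_0}{\ell\varepsilon^s}\sum_i\|x_i\|^s,
$$
and \eqref{weak} follows once $\lambda<1$ is excluded.

Suppose $\lambda<1$. By (R2), the procedure can be run at any level $l$: it delivers $\ell$ agents to prescribed points of $2^l\ball$ and requests, for each $\nu$, one agent at a certain point of $2^{l-j_\nu}\ball$. Plan backward from a single request at level $J$, and meet the requests at levels $l\leq0$ by initial conditions. The numbers $g_l$ of runs needed at level $l$ satisfy $g_l=0$ for $l>J$, $g_J=1$, and
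$$
g_l=\Big\lceil\frac1\ell\sum_\nu g_{l+j_\nu}\Big\rceil\qquad\mbox{for }1\leq l<J.
$$
By downward induction, $g_l\leq2^{s(J-l)}/(1-\lambda)$. Performing the runs in the order of increasing level takes an agent to distance $2^J$ from $0$, using at most $N\sum_{l\geq1}g_l=O(2^{sJ})$ agents that start in $\ball$. As this holds for every $J$, it contradicts \eqref{slow}.

{\em Step 3.} Let $x\reach y$ be arbitrary and $\tau>0$. Obtain $x'$ from $x$ by replacing with $0$ the components of norm greater than $\varepsilon\tau$, and take $y'$ from (R1). If $\|y_i\|\geq2\tau$, then $\|y_i'\|\geq\tau$ or $\|y_i-y_i'\|\geq\tau$. So, by \eqref{weak} applied to $x'/\tau\reach y'/\tau$,
$$
\#\{i\,|\,\|y_i\|\geq2\tau\}\leq\frac{4k_0}{(\varepsilon\tau)^s}\sum_{\|x_i\|\leq\varepsilon\tau}\|x_i\|^s+\frac1{\tau^2}\sum_{\|x_i\|>\varepsilon\tau}\|x_i\|^2.
$$
Multiply by $\tau^{r-1}$ and integrate over $(0,\infty)$. Since $2<r<s$, this yields $C\geq1$, independent of the number of agents, such that
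\begin{equation}
\label{strong}
x\reach y\quad\Longrightarrow\quad\sum_i\|y_i\|^r\leq C\sum_i\|x_i\|^r.
\end{equation}

{\em Step 4.} On the space of finitely supported functions $\mu:\reals^m\to\reals$, consider the sublinear functional
$$
F(\mu)=\sum_w\|w\|^r\max\{C\mu(w),\mu(w)\}.
$$
Let $\delta_w$ equal $1$ at $w$ and $0$ elsewhere, and let $P$ be the convex cone generated by $\sum_i(\delta_{x_i}-\delta_{y_i})$ with $x\reach y$. Then $F\geq0$ on $P$. By continuity and homogeneity, it is enough to check this for combinations of generators with positive integer coefficients, and these are again generators. View $x$ and $y$ as multisets, let $z$ be their common part, and let $x'$ and $y'$ be the remainders. Using the agents at $z$ repeatedly, one can move $z$ together with $j$ copies of $x'$ to $z$ together with $j$ copies of $y'$. Applying \eqref{strong} and letting $j\to\infty$ gives $\sum_i\|y'_i\|^r\leq C\sum_i\|x'_i\|^r$, as needed.

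The functional $G(\mu)=\inf_{\mu'\in P}F(\mu+\mu')$ is thus bounded below by $-F(-\mu)$, and it is sublinear. By the Hahn--Banach theorem, it dominates a linear functional $\Lambda$. Then $\Lambda\leq F$ and $\Lambda\geq0$ on $P$. In terms of $\Psi(w):=\Lambda(\delta_w)$,
\begin{equation}
\label{Psi}
\|w\|^r\leq\Psi(w)\leq C\|w\|^r,\qquad
x\reach y\ \Longrightarrow\ \sum_i\Psi(y_i)\leq\sum_i\Psi(x_i).
\end{equation}
By (R3), $\Psi$ is midpoint convex and, being locally bounded, convex. By (R2), the even convex functions
$$
\Psi_T(w)=\frac1{2T}\int_0^Te^{-rt}\left(\Psi(e^tw)+\Psi(-e^tw)\right)dt
$$
also satisfy \eqref{Psi}. For fixed $w$ and $a>0$, $\Psi_T(aw)-a^r\Psi_T(w)=O(1/T)$. Along some sequence $T\to\infty$ they converge locally uniformly \cite[Theorem 10.9]{Rockafellar}. The limit is even, convex, homogeneous of degree $r$, and satisfies \eqref{Psi}. It is therefore the $r$-th power of a norm, and $r$ is admissible.
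\end{proof}

Whether the formula in Theorem \ref{converse} holds for all reducible families is not settled here. Neither is the order of the overshoot when the links are confined to a prescribed graph, such as a path.

\end{document}
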